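# Near-Optimal Policy Identification in Robust Constrained Markov Decision Processes via One-Step Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust constrained Markov decision process (RCMDP) asks for a policy that is cheap and safe in every environment of an uncertainty set. The claim that $\tilde O(\varepsilon^{-4})$ robust policy evaluations identify an $\varepsilon$-optimal stationary policy has been withdrawn, and the problem is NP-hard. This paper gives a valid replacement with an optimal exponent. Let $H$ be the effective horizon, and let $C$ be the total mass of a measure that dominates the one-step transition probabilities. For any compact uncertainty set, our algorithm identifies an $\varepsilon$-optimal stationary policy with $\exp(\tilde O(CH^3/\varepsilon^2))$ worst-case evaluations per cost function. This count is independent of the number of states and of the initial distribution. When $C\ge\sqrt H$, every algorithm needs $\exp(\Omega(CH^3/\varepsilon^2))$ evaluations. We also obtain polynomial-time approximation schemes for contamination, $L_1$, ball, $\chi^2$ and KL uncertainty, with any number of constraints, whenever the nominal kernel has bounded $C$.

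## 1 Introduction

A controller designed on an imperfect model has to respect its safety limits on the real system. RCMDPs express this requirement by evaluating the objective and each constraint in its own worst environment. Kitamura et al. (2025) proposed an epigraph method for RCMDPs with $S$ states, $A$ actions and a general uncertainty set. Their main result stated that it finds an $\varepsilon$-optimal stationary policy with $\tilde O(D^4S^3A^3H^{14}\varepsilon^{-4})$ evaluations per cost function. Here $D$ measures how well the initial distribution covers optimal occupancy measures.

An erratum withdrew that result. Kitamura et al. (2026) showed that the robust objective can have suboptimal local minima, and that the problem is NP-hard for a fixed discount factor and accuracy. They recover the $\varepsilon^{-4}$ rate when the worst-case kernel is unique or a common robust action-value function exists. In an RCMDP, different costs have different worst cases, so neither condition holds in general. Searching a grid of policies always works, but takes $\exp(\tilde O(SA))$ evaluations. We therefore ask:

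*How many robust evaluations does a near-optimal stationary policy require, and must this number grow with the state space?*

Our answer is in terms of the one-step coverage coefficient. In its simplest form it is
$$C=\sum_{s'}\max_{P\in\mathcal U,\,s,\,a}P(s'\mid s,a)\in[1,S].$$
It stays bounded, for example, when a system with bounded transition density is discretized ever more finely. The answer has three parts.

**Limits of policy search (Section 3).** Every algorithm needs $\exp(\Omega(CH^3/\varepsilon^2))$ evaluations when $C\ge\sqrt H$ (Theorem 1). The same construction shows, without any complexity assumption, that no algorithm attains the withdrawn bound. For explicitly listed uncertainty sets, we prove corresponding lower bounds on running time (Theorem 2).

**One-step form of the performance difference (Section 4).** To move toward an optimal policy, one would like to weight states by that policy's unknown occupancy measure. We show that a single row of the worst-case kernel can replace this measure. A logarithmic performance difference inequality gives the sharp factor $H^3$.

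**An algorithm with the optimal exponent (Section 5).** Row-Sampling Policy Search (`RSPS`) guesses this row at random. It finds an $\varepsilon$-optimal stationary policy with $\exp(\tilde O(CH^3/\varepsilon^2))$ evaluations per cost function (**Theorem 3**, the main result). It needs no rectangularity, convexity, strict feasibility or initial-state coverage. An extension handles every family of uncertainty sets named by Kitamura et al. (2025).

| Result | Setting | Evaluations per cost function |
|---|---|---|
| Grid search | any RCMDP | $\exp(\tilde O(SA))$ |
| Kitamura et al. (2025) | full-support start | $\tilde O(\varepsilon^{-4})$, withdrawn |
| Kitamura et al. (2026) | full-support start, no conflicting worst cases | $O(\varepsilon^{-4})$ |
| **Theorem 3** | any RCMDP | $\exp(\tilde O(CH^3/\varepsilon^2))$ |
| **Theorem 1** | lower bound, $C\ge\sqrt H$ | $\exp(\Omega(CH^3/\varepsilon^2))$ |

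*Table 1: Guarantees for stationary policies. Appendix A discusses further work and the origins of our tools.*

## 2 Preliminary

We write $\mathscr P(\mathcal S)$ for the distributions on $\mathcal S$. Inequalities and minima of vectors are coordinatewise. The notation $\tilde O$ hides logarithmic factors.

### 2.1 Policy and Value Functions

The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A\ge2$. The discount factor is $\gamma\in(0,1)$, the horizon is $H=(1-\gamma)^{-1}$, and the initial distribution is $\mu$. Let $\Pi$ be the set of stationary randomized policies.

For a kernel $P$ and a cost $c\in[0,1]^{SA}$, the value functions $Q^\pi_{c,P}$ and $V^\pi_{c,P}$ solve
$$Q(s,a)=c(s,a)+\gamma\langle P(\cdot\mid s,a),V\rangle,\qquad V(s)=\sum_a\pi(s,a)Q(s,a).$$
The return is $J_{c,P}(\pi)=\langle\mu,V^\pi_{c,P}\rangle$. The occupancy measure $d=d^\pi_P\in\mathscr P(\mathcal S)$ satisfies
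$$d=(1-\gamma)\mu+\gamma\sum_{s,a}d(s)\pi(s,a)P(\cdot\mid s,a),\qquad J_{c,P}(\pi)=H\sum_{s,a}d(s)\pi(s,a)c(s,a).\tag{1}$$

### 2.2 Robust Constrained Markov Decision Process

Let $\mathcal U$ be a compact set of kernels and $J_{c,\mathcal U}=\max_{P\in\mathcal U}J_{c,P}$. Given costs $c_0,\dots,c_N$ and thresholds $b_1,\dots,b_N$, the problem is
$$J^\star=\min_{\pi\in\Pi}J_{c_0,\mathcal U}(\pi)\quad\text{such that}\quad J_{c_n,\mathcal U}(\pi)\le b_n\quad(1\le n\le N).$$
We assume feasibility and fix a solution $\pi^\star$. For $\varepsilon\in(0,H]$, a policy is **$\varepsilon$-optimal** if its objective is at most $J^\star+\varepsilon$ and it violates no constraint by more than $\varepsilon$. Throughout,
$$\lambda=\frac{\varepsilon}{4H},\qquad\kappa=\frac{\lambda^2}{H}=\frac{\varepsilon^2}{16H^3},\qquad\delta=\frac{\lambda}{16H}=\frac{\varepsilon}{64H^2}.$$

### 2.3 Evaluator and One-Step Coverage

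**Assumption 1 (Worst-case evaluator).** Given $n$ and $\pi$, an evaluator returns $P\in\mathcal U$ with $J_{c_n,P}(\pi)\ge J_{c_n,\mathcal U}(\pi)-\varepsilon/2$.

This is the access model of Wang et al. (2023). Kitamura et al. (2025) formally ask only for a value and a subgradient, but both of their implementations obtain these from such a kernel.

**Definition 1 (Cover).** A vector $w\in\mathbb R_+^S$ *covers* $P$ if there is $\zeta\in\mathscr P(\mathcal S)$ such that every row decomposes as
$$P(\cdot\mid s,a)=p_{s,a}+r_{s,a}\zeta+e_{s,a},\qquad 0\le p_{s,a}\le w,\quad r_{s,a}\ge0,\quad e_{s,a}\ge0,\quad\|e_{s,a}\|_1\le\delta.\tag{2}$$
We call $\zeta$ the *reset distribution*. It may depend on $P$. The cover is *reset-free* if $r\equiv0$, in which case we take $p_{s,a}=\min\{P(\cdot\mid s,a),w\}$ and $\zeta=\mu$.

The algorithm receives a vector $w$ that covers every kernel the evaluator returns, and each kernel comes with its decomposition (2). Set $C=\|w\|_1$, enlarging $w$ if needed so that $C\ge1$. Set $L=1$ if all these covers are reset-free, and $L=S$ otherwise.

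This excludes no RCMDP. The envelope $w(s')=\max_{P,s,a}P(s'\mid s,a)$ is always a reset-free cover, and so is $w=\mathbf 1$. The terms $r$ and $e$ only serve to make $C$ smaller.

**Example 1.** Suppose the environments are systems on a domain of unit volume, with next-state densities at most $\Lambda$. Partition the domain into $S$ cells, and let $w(s')$ be $\Lambda$ times the volume of cell $s'$. Then $C=\Lambda$ and $L=1$ for every partition, however the environments are coupled across states.

## 3 Challenges of Stationary Policy Search

Both results in this section use two actions, no constraints and a finite uncertainty set whose rows are all dominated by $w$. Adding vacuous constraints extends them to every $N$.

**(i) Information challenge.** Suppose the algorithm knows all the data except $\mathcal U$, which it accesses through the evaluator.

**Theorem 1.** *Let $\gamma\ge1/2$, $C\ge5$ and $0<\varepsilon\le2^{-31}H$. Suppose a randomized algorithm returns an $\varepsilon$-optimal policy with probability at least $1/2$ on every instance with a reset-free cover of mass $C$. Even if the evaluator is exact, its worst-case number of evaluations is*
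$$\exp\!\big(\Omega\big(C\,H^2\min\{H,C^2\}/\varepsilon^2\big)\big).$$

The proof is in Appendix C. One family of environments forces the policy away from the uniform policy, and a second family hides the direction in which it must go. A random walk of width up to $\sqrt H$ amplifies the effect of the first family.

**Corollary 1.** *There are instances with $\gamma=1/2$, $\mu>0$ and $\max_{\pi,P}\|d^\pi_P/\mu\|_\infty=O(1)$ on which a fixed accuracy requires $2^{\Omega(S)}$ evaluations.*

An exact worst-case kernel determines the robust value and a subgradient. So no algorithm in the model of Kitamura et al. (2025) uses $\mathrm{poly}(S,A,H,D,1/\varepsilon)$ evaluations. In particular, their coefficient $D$ cannot take the place of $C$.

**(ii) Computational challenge.** The dependence on $C$ and $\varepsilon$ persists when $\mathcal U$ is given in full.

**Theorem 2.** *Assume the Exponential Time Hypothesis (ETH). Fix a rational $\gamma\in(0,1)$ and $\theta\in(0,1)$, and consider instances of size $I$ that list $\mathcal U$ explicitly. No deterministic algorithm finds an $\varepsilon$-optimal policy in time $I^{O(\varepsilon^{-2+\theta})}$ when $C=5$. For some fixed $\varepsilon>0$, none does so in time $I^{O(C^{1-\theta})}$.*

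The proof is in Appendix D.

## 4 One-Step Form of the Performance Difference

Local minima prevent us from using the robust return as a measure of progress. We instead use a distance to $\pi^\star$ that is the same for all costs and kernels:
$$\Phi(\pi)=\sum_s\bar w(s)\,\mathrm{KL}\big(\pi^\star(s,\cdot)\,\|\,\pi(s,\cdot)\big),\qquad\bar w=w+\mu+\tfrac1S\mathbf 1.$$
It is nonnegative, and at the uniform policy it is at most $(C+2)\ln A$.

Fix a cost $c$, a kernel $P$ and a policy $\pi>0$. Define
$$R(s,a)=\frac{H-\lambda Q^\pi_{c,P}(s,a)}{H-\lambda V^\pi_{c,P}(s)},\qquad g(s)=\sum_a\pi^\star(s,a)\ln R(s,a).$$
For state weights $0\le\rho\le\bar w$, consider the update
$$\pi^\rho(s,a)=\pi(s,a)\Big(1-\frac{\rho(s)}{\bar w(s)}+\frac{\rho(s)}{\bar w(s)}R(s,a)\Big).\tag{3}$$
Since $R>0$ and $\sum_a\pi(s,a)R(s,a)=1$, this is again a positive policy.

**Lemma 1.** $\Phi(\pi)-\Phi(\pi^\rho)\ge\langle\rho,g\rangle$.

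**Lemma 2 (Logarithmic performance difference).** *We have $\|g\|_\infty\le2\lambda$. If $J_{c,P}(\pi)-J_{c,P}(\pi^\star)\ge\varepsilon/2$, then $\langle d^{\pi^\star}_P,g\rangle\ge\kappa$.*

Both are proved in Appendix E. They suggest taking $\rho=d^{\pi^\star}_P$, which is unknown. By (1) and (2), however, this vector is an average of the $SA$ known vectors
$$\rho_{s,a}=(1-\gamma)\mu+\gamma p_{s,a}\le\bar w,$$
up to the reset and error terms. The bound in Lemma 1 is linear in $\rho$, so **one of these vectors does at least as well as their average**.

## 5 RSPS Algorithm

Two tasks remain: finding a pair $(c,P)$ on which $\pi$ is worse than $\pi^\star$, and finding a useful row.

### 5.1 Selecting a Cost and a Row

If a constraint is violated, we use that constraint. Otherwise we record the policy and use the objective. This removes the need for a bisection over the objective value.

We cannot test whether a row is useful, because $g$ depends on $\pi^\star$. We therefore sample the row and restart many times. Set
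$$T=\Big\lceil\frac{64(C+2)H^3\ln A}{\varepsilon^2}\Big\rceil,\qquad\beta=\frac{\delta}{(C+3)AL}.$$

> **Algorithm 1: `RSPS`.** Input: $\varepsilon$, $w$, $L$ and a failure probability $\eta\in(0,1)$.
>
> Perform $K=\lceil\beta^{-T}\ln(1/\eta)\rceil$ runs. Each run starts with the uniform policy $\pi$ and repeats the following for $t=0,\dots,LT$.
>
> 1. For $n=0,\dots,N$, obtain $P_n$ by calling the evaluator on $(n,\pi)$.
> 2. If $J_{c_n,P_n}(\pi)>b_n+\varepsilon/2$ for some $n\ge1$, select such an $n$. Otherwise select $n=0$ and record $\pi$ with score $J_{c_0,P_0}(\pi)$.
> 3. Let $(c,P)=(c_n,P_n)$, with decomposition (2).
>    - With probability $1/L$, make a *row move*: draw $s\sim(\bar w+\zeta)/(C+3)$ and a uniform action $a$, and set $\rho=\rho_{s,a}$.
>    - Otherwise make a *reset move*: set $\rho=\zeta/S$.
> 4. Replace $\pi$ by $\pi^\rho$ from (3).
>
> Return a recorded policy of least score, or any policy if none was recorded.

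**Lemma 3 (Progress).** *Suppose the selected pair satisfies $J_{c,P}(\pi)-J_{c,P}(\pi^\star)\ge\varepsilon/2$. Then for some $j\in\{1,L\}$, Steps 3 and 4 decrease $\Phi$ by at least $j\kappa/(4L)$ with probability at least $\beta^{j/L}$.*

Without resets, the chance of drawing a useful row is thus independent of $S$. Chaining these steps gives the main result. Both proofs are in Appendix E.

**Theorem 3.** *Consider any feasible RCMDP, with an evaluator and a cover as in Section 2.3. With probability at least $1-\eta$, Algorithm 1 returns an $\varepsilon$-optimal stationary policy. Its number of evaluations is*
$$(N+1)(LT+1)K\ \le\ (N+1)\,\ln\frac e\eta\,\cdot\Big(\frac{CALH^2}{\varepsilon}\Big)^{O(CH^3\ln A/\varepsilon^2)}.$$
*For a reset-free cover, this number depends on neither $S$ nor $\mu$.*

For $C\ge\sqrt H$, Theorem 1 shows that the exponent is optimal in $C$, $H$ and $\varepsilon$ simultaneously, up to logarithmic factors.

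**Remark 1 (Computational complexity).** Each evaluation is accompanied by $O(S^3+S^2A)$ arithmetic operations, and only the current and the best policy need to be stored. Randomness can be removed by a depth-first search over all sequences of at most $LT$ moves that contain at most $T$ row moves. This tree has at most $(LT+1)(1+LTSA)^T$ nodes. It contains the successful path from the proof of Theorem 3, because $\Phi$ decreases along that path and each row move lowers it by at least $\kappa/4$.

### 5.2 Standard Uncertainty Sets

For a kernel $P^\circ$, let $C(P^\circ)=\sum_{s'}\max_{s,a}P^\circ(s'\mid s,a)$. This is at most the rank of $P^\circ$ as an $SA\times S$ matrix (Appendix B). For the usual uncertainty sets, it suffices to bound this quantity for the nominal kernel.

**Corollary 2.** *Theorem 3 applies with the following parameters, where $P^\circ$ is the nominal kernel and $\varrho$ is the radius.*

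| Uncertainty set | $C$ at most | $L$ |
|---|---|---|
| $\{P_1,\dots,P_k\}$ | $\sum_iC(P_i)$ | $1$ |
| any set whose rows are within $\chi^2$-divergence $\varrho$ of those of $P^\circ$ | $C(P^\circ)(1+\varrho)/\delta$ | $1$ |
| any set whose rows are within KL divergence $\varrho$ of those of $P^\circ$ | $C(P^\circ)e^{(1+\varrho)/\delta}$ | $1$ |
| $(s,a)$-rectangular contamination, $L_1$ or ball set | $C(P^\circ)$ | $S$ |

*When $\gamma$, $\varepsilon$, $A$ and the middle column are fixed, an $\varepsilon$-optimal stationary policy is found with $\mathrm{poly}(S,N)$ evaluations and arithmetic operations.*

The proof is in Appendix B. The last row is the reason for allowing a reset. There the adversary may move mass to any state, so the plain envelope can have mass of order $S$.

**Remark 2 (Two resets are too many).** If (2) allowed two reset distributions, the problem would be NP-hard with $C=2$, $A=3$ and fixed $\gamma,\varepsilon$. Given a graph, take an initial state, a state for each vertex, and two absorbing states. Only one absorbing state has a cost, equal to $1$. Actions are colors.

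For each edge $\{u,v\}$ and color $k$, one kernel sends the initial state to $u$, sends $(u,k)$ to $v$, and sends $(v,k)$ to the costly state. All other moves from vertices lead to the free absorbing state. The return is $\gamma^3H\pi(u,k)\pi(v,k)$. For a 3-colorable graph $J^\star=0$, and the most likely actions of any policy with robust return below $\gamma^3H/9$ form a proper coloring.

## 6 Conclusion and Limitations

Uniformly in the number of states, identifying a near-optimal stationary policy in an RCMDP takes $\exp(\tilde\Theta(CH^3/\varepsilon^2))$ evaluations per cost function when $C\ge\sqrt H$. The upper bound holds for all $C$.

**Limitations and future work.** The bound is exponential in $1/\varepsilon$, as Theorems 1 and 2 require. It improves on grid search only when $CH^3/\varepsilon^2$ is small compared with $SA$, which excludes deterministic dynamics that reach most states. We make no claim of practical efficiency. The algorithm uses the worst-case kernel itself, and we have not shown that values and subgradients suffice. For $C<\sqrt H$, the two exponents differ by a factor $H/C^2$. We also leave open whether resets force $S$ into the base of the exponential.

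## A Additional Related Work

**Robust and robust constrained MDPs.** The closest works are Kitamura et al. (2025, 2026). Remark 2 is a variant of the finite-scenario reduction in the latter. Li, Kuhn and Sutter (2023) treat non-rectangular sets, with guarantees that can carry a non-rectangularity error. Suilen and Pérez (2026) classify the exact decision problems for polytopic uncertainty. Ganguly and Ghosh (2025) use budget-augmented policies and compete with policies that are feasible along every trajectory. In a related constrained model, Gan and Mandal (2026) avoid NP-hardness by using history-dependent policies. We keep the stationary policy class and the optimality notion of Kitamura et al. (2025).

**Coverage and dense instances.** Domination of one-step transitions is the concentrability condition of Munos (2003) and Munos and Szepesvári (2008). Rust (1997) used regular transition densities to obtain dimension-free rates in ordinary MDPs. The condition plays a role here similar to density in constraint satisfaction (Arora, Karger and Karpinski, 1999; Frieze and Kannan, 1999), where exponents of order $\varepsilon^{-2}$ also arise. Enumerating a short sequence of guesses is familiar from clustering (Bădoiu, Har-Peled and Indyk, 2002).

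**Tools.** The map $\pi\mapsto\pi R$ is a reward-weighted update (Dayan and Hinton, 1997). Its convergence in a single MDP was studied by Štrupl et al. (2022) and Brun and Sun (2026). Mixing with the old policy and the performance difference lemma come from Kakade and Langford (2002). The KL potential is standard in natural policy gradient analysis (Agarwal et al., 2021). Step 2 is Polyak's switching rule, used for constrained MDPs by Xu, Liang and Lan (2021). The Hadamard test in Appendix C is the forrelation form of Aaronson (2010).

## B Uncertainty Sets and Evaluators

Let $w^\circ(s')=\max_{s,a}P^\circ(s'\mid s,a)$. If $P^\circ$ has rank $k$, choose $k$ rows spanning a parallelepiped of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Their sum therefore dominates $w^\circ$, so $C(P^\circ)\le k$.

**Proof of Corollary 2.** For a finite set, add the envelopes of its kernels.

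*Divergence sets.* Let $p$ be a row, $p^\circ$ its nominal row, and $X=\{s':p(s')>\Lambda p^\circ(s')\}$ for some $\Lambda>1$. In the $\chi^2$ case,
$$\Lambda\,p(X)\le\sum p^2/p^\circ\le1+\varrho.$$
In the KL case, the negative terms of $\sum p\ln(p/p^\circ)$ sum to at least $-1$, because $p\ln(p^\circ/p)\le p^\circ-p$. Hence $p(X)\ln\Lambda\le1+\varrho$. Choose $\Lambda=(1+\varrho)/\delta$ or $\Lambda=e^{(1+\varrho)/\delta}$, respectively. Then $p(X)\le\delta$, so $\Lambda w^\circ$ is a reset-free cover.

*Rectangular sets.* Let $V$ be the robust value function of $\pi$ for $c_n$. Any kernel whose rows maximize $\langle\cdot,V\rangle$ over the sets $\mathcal U_{s,a}$ is a worst case (Iyengar, 2005). Let $\zeta$ be the point mass at a maximizer of $V$.

- For contamination, $\mathcal U_{s,a}=(1-\varrho)p^\circ+\varrho\,\mathscr P(\mathcal S)$. A maximizing row is $(1-\varrho)p^\circ+\varrho\zeta$.
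- For an $L_1$ set, take any maximizing row $p$ and let $p'=\min\{p,p^\circ\}$. The row $p'+(1-\|p'\|_1)\zeta$ is no farther from $p^\circ$ and has no smaller value.
- A ball set (Kumar et al., 2023) is $\{p^\circ+\varrho_{s,a}u:\langle\mathbf 1,u\rangle=0,\ \|u\|\le1\}$, assumed to lie in the simplex. One vector $u^\star$ is optimal for all $(s,a)$. Here take $\zeta$ proportional to the positive part of $u^\star$ instead, and $p_{s,a}=\min\{p^\circ+\varrho_{s,a}u^\star,p^\circ\}$.

In each case (2) holds with $w=w^\circ$ and $e=0$. The same decompositions hold if $V$ is replaced by an approximation from robust value iteration. ∎

## C Proof of Theorem 1

Here and in Appendix D we have $N=0$, so we reuse the letters $n$ and $b$.

### C.1 Construction

Let $m,G\ge1$ be integers and let $q$ be a power of two. Let $M\in\{\pm1\}^{q\times q}$ be a Hadamard matrix, so $MM^\top=M^\top M=qI$.

There are $G$ *lines*. Each line has one *block* at each level $-m+1,\dots,m-1$. Put $B=G(2m-1)$ and $n=Bq$. The states are:

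- the initial state, at level $0$;
- two absorbing states $s_\pm$, at levels $\pm m$;
- in each block $b$, first-layer states $(b,i)$ and second-layer states $(b,k,\tau)$, where $1\le i,k\le q$ and $\tau=\pm1$.

The actions are $\pm1$, and the cost at level $\ell$ is $\frac12-\frac{\ell}{2m}$. If $\ell_t$ is the level at time $t$, then
$$J_{c_0,P}(\pi)=\frac H2\big(1-Y_P(\pi)\big),\qquad Y_P(\pi)=\frac{1-\gamma}{m}\sum_t\gamma^t\,\mathbb E[\ell_t].$$
Write $x_{b,i}$ for the policy's mean action at $(b,i)$, and $u_{b,k}+\tau z_{b,k}$ for its mean action at $(b,k,\tau)$. Then $x,z\in[-1,1]^n$. To *enter* a block means to move to a uniformly random first-layer state of it. To enter level $\pm m$ means to move to $s_\pm$.

**Walk kernels $P^\sigma$, for $\sigma\in\{\pm1\}^B$.** The initial state enters level $0$ of a uniformly random line. From $(b,i)$, action $a$ leads to $(b,k,\sigma_baM_{ik})$ with $k$ uniform. From $(b,k,\tau)$ at level $\ell$, action $a$ enters level $\ell+\sigma_ba$ of the same line. With $\bar u_b=\frac1q\sum_ku_{b,k}$, the mean change of level on leaving $b$ is
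$$f_b=\sigma_b\bar u_b+x_b^\top Mz_b/q^2.\tag{4}$$

**Linear kernels $P^v$, for $v\in\{\pm1\}^n$.** Let $\theta=2^{-20}$. The initial state moves to a uniformly random one of the $n$ first-layer states. From $(b,i)$, action $a$ leads to $s_\pm$, with a random sign of mean $(\theta-av_{b,i})/2$. Second-layer states lead to $s_+$. Since $\mathbb E[\ell_1]=0$,
$$Y_{P^v}(\pi)=\frac{\gamma^2}{2}\Big(\theta-\frac{\langle v,x\rangle}{n}\Big).\tag{5}$$

All rows are dominated by the vector equal to $1/q$ on block states and $1$ on $s_\pm$. Its mass is $3B+2$.

**Parameters.** Let
$$B_0=\Big\lfloor\frac{C-2}3\Big\rfloor,\qquad m=\min\big\{\lfloor\sqrt H\rfloor,\lceil B_0/2\rceil\big\},\qquad G=\Big\lfloor\frac{B_0}{2m-1}\Big\rfloor.$$
Then $B_0/2\le B\le B_0$. Let $q$ be the largest power of two for which $\alpha=m/\sqrt q$ exceeds $128\varepsilon/H$. Then $\alpha\le256\varepsilon/H\le\theta/8$. Hence
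$$q\ge64/\theta^2,\qquad n=\Omega\big(CH^2\min\{H,C^2\}/\varepsilon^2\big).\tag{6}$$

### C.2 Amplification

Fix a policy and a walk kernel, and condition on the chosen line. For a block $b$ on that line, let
$$Z_b=\sum_t\gamma^{t+1}\Pr(s_t\text{ is a second-layer state of }b),\qquad Z=\sum_bZ_b.$$
For any function $\psi$ of the level, summation by parts gives
$$(1-\gamma)\sum_t\gamma^t\,\mathbb E[\psi(\ell_t)]-\psi(0)=\sum_bZ_b\cdot(\text{mean change of }\psi\text{ on leaving }b).\tag{7}$$
Taking $\psi(\ell)=\ell$ shows that $Y$ is the average over lines of $\frac1m\sum_bZ_bf_b$.

**Lemma 4.** *If $f_b\le1/(8m)$ for all $b$, then every $Z_b\le8m$. If $|f_b|\le1/(8m)$ for all $b$, then $Z\ge m^2/16$.*

*Proof.* Let $b$ maximize $Z_b$, let $\ell'$ be its level, and take $\psi(\ell)=\max\{\ell'-\ell,0\}\in[0,2m]$. The mean change of $\psi$ is zero above $b$. It is at least $-1/(8m)$ below $b$, and at least $\frac12-\frac1{8m}$ at $b$. Since $Z\le2mZ_b$, (7) gives
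$$2m\ge Z_b/2-Z/(8m)\ge Z_b/4.$$

For the second claim take $\psi(\ell)=\ell^2$. Its mean change is $1+2\ell f_b\le5/4$. The normalized discounted time before absorption is
$$(1-\gamma)(1+Z/\gamma+Z/\gamma^2)\le\tfrac12+6Z/H.$$
So (7) gives $m^2(\frac12-6Z/H)\le5Z/4$. Since $m^2\le H$, it follows that $m^2/2\le8Z$. ∎

Let $\mathcal X=\{y\in\{\pm1\}^q:\|M^\top y\|_1\ge q^{3/2}/2\}$. For $\xi\in\mathcal X^B$, define
$$\mathcal U_\xi=\{P^\sigma:\sigma\in\{\pm1\}^B\}\cup\{P^v:\langle v,\xi\rangle\le\theta n/2\}.$$
Let $\mathcal U_{\rm all}$ consist of all walk kernels and all linear kernels.

**Lemma 5.** *For each $\xi\in\mathcal X^B$, some policy has $\min_{P\in\mathcal U_\xi}Y_P\ge\alpha/32$. Every policy has $\min_{P\in\mathcal U_{\rm all}}Y_P\le\alpha/64$.*

*Proof.* By Cauchy–Schwarz,
$$\|M^\top x_b\|_1/q^2\le\|x_b\|_2/q\le q^{-1/2}\le1/(8m).\tag{8}$$

For the first claim take $x=\xi$, $u=0$ and $z_b=\operatorname{sign}(M^\top\xi_b)$, with $\operatorname{sign}(0)=1$. By (4) and (8), every walk kernel has $1/(2\sqrt q)\le f_b\le1/(8m)$. Lemma 4 gives $Y\ge m/(32\sqrt q)=\alpha/32$. By (5), the linear kernels in $\mathcal U_\xi$ give $Y\ge\theta/16\ge\alpha/32$.

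Now take any policy. If $\|x\|_1\ge\theta n$, then $v=\operatorname{sign}(x)$ gives $Y\le0$. Otherwise choose $\sigma$ with $\sigma_b\bar u_b\le0$ for all $b$. Then $f_b\le\|x_b\|_2/q$ by (4) and (8). Summing over all blocks, Lemma 4 gives
$$Y\le\frac8G\sum_b\frac{\|x_b\|_2}{q}\le16\alpha\frac{\|x\|_2}{\sqrt n}\le16\alpha\sqrt\theta=\frac\alpha{64}.\qquad∎$$

### C.3 Hiding the Good Policy

Let $y$ be uniform on $\{\pm1\}^q$. Each coordinate of $M^\top y$ has second moment $q$ and fourth moment at most $3q^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{q/3}$. Thus $\|M^\top y\|_1/q^{3/2}$ lies in $[0,1]$ and has mean at least $1/\sqrt3$. This implies $\Pr(y\in\mathcal X)\ge1/7$.

Draw $\xi$ uniformly from $\mathcal X^B$. For each fixed $v$, Hoeffding's inequality and (6) give
$$\Pr(P^v\notin\mathcal U_\xi)\le7^Be^{-\theta^2n/8}\le e^{-\theta^2n/16}.\tag{9}$$

Fix a deterministic exact evaluator for $\mathcal U_{\rm all}$. Let the evaluator for $\mathcal U_\xi$ give the same answer whenever that answer lies in $\mathcal U_\xi$, and any exact worst case otherwise. It is exact because $\mathcal U_\xi\subseteq\mathcal U_{\rm all}$.

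Suppose the algorithm makes at most $E$ evaluations. Fix its random seed, run it on $\mathcal U_{\rm all}$, and evaluate its output once more. This produces at most $E+1$ kernels, none of which depends on $\xi$. By (9), they all lie in $\mathcal U_\xi$ except with probability $(E+1)e^{-\theta^2n/16}$.

When they all do, the run on $\mathcal U_\xi$ is identical, and its output has $\min_{P\in\mathcal U_\xi}Y_P\le\alpha/64$. By Lemma 5, the output is suboptimal by at least $H\alpha/128>\varepsilon$. Averaging over seeds, success probability $1/2$ requires $E+1\ge\frac12e^{\theta^2n/16}$. Together with (6), this proves Theorem 1. ∎

**Proof of Corollary 1.** Take $\gamma=1/2$ and $\varepsilon=2^{-30}$, and let $C$ grow. Then $m=1$ and $S=3n+3$. Let $\nu$ put mass $1/3$ on each of $s_\pm$ and spread the rest uniformly over the block states. Mix the initial distribution with $\nu$, giving $\nu$ weight $\varepsilon/(4H)$.

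Every return changes by at most $\varepsilon/4$, so the argument above applies with accuracy $\varepsilon/2$. Under every policy and kernel, each block state has probability at most $1/n$ at every time, while its initial probability is $\Omega(1/n)$. The other three states have initial probability $\Omega(1)$. ∎

## D Proof of Theorem 2

We use a standard consequence of sparsification (Impagliazzo, Paturi and Zane, 2001), quasi-linear PCPs (Dinur, 2007) and degree reduction (Papadimitriou and Yannakakis, 1991).

> Under ETH, there are constants $\eta_0\in(0,1)$ and $K_0\ge1$ with the following property. Consider 3-CNF formulas on $n$ variables, each variable occurring in at most $K_0$ clauses. For any $\theta'>0$, no algorithm running in time $2^{O(n^{1-\theta'})}$ distinguishes satisfiable formulas from those in which every assignment violates more than $\eta_0n$ clauses.

By adding unused variables, we may take $n$ to be a power of four.

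**Construction.** Use the states and costs of Appendix C with $m=1$ and $Bq=n$. Index the variables by pairs $(b,k)$. For $h\in\{\pm1\}^n$ and an integer $\Lambda\ge2$, put
$$a_0=\frac1{\Lambda\sqrt q},\qquad y_{b,k}=\frac{h_{b,k}(M^\top x_b)_k}{a_0\,q}.$$
Include the two walk kernels with $\sigma\equiv1$ and $\sigma\equiv-1$. With $\bar u$ the mean of all $u_{b,k}$, (4) gives
$$Y=\gamma^3\Big(\pm\bar u+\frac{a_0}n\sum_{b,k}h_{b,k}y_{b,k}z_{b,k}\Big).\tag{10}$$

A *test* is a list of at most three terms of the form $\pm y_{b,k}$. Each clause gives the test formed by its three literals. Each variable gives the two tests $(y_{b,k})$ and $(-y_{b,k})$.

Include one kernel for each test. Let $\mathcal B$ be the set of blocks the test involves. The initial state enters a uniformly random block of $\mathcal B$. From $(b,i)$ with $b\in\mathcal B$, action $a$ leads to $s_\pm$, with a random sign of mean
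$$\gamma a_0+\frac1{20}\Big(a_0+a\,|\mathcal B|\sum_{\text{terms }\pm y_{b,k}\text{ in block }b}\pm h_{b,k}M_{ik}\Big)\in[-1,1].$$
All other block states lead to $s_+$. If $\Sigma$ is the sum of the test's terms, this kernel gives
$$Y=\gamma^3a_0+\gamma^2a_0(1+\Sigma)/20.\tag{11}$$
The instance has polynomial size and a cover of mass $3B+2$. Set $\eta_1=\eta_0/(4K_0)$ and $\varepsilon=H\gamma^3a_0\eta_1/40$.

**Completeness.** Let $\xi\in\{\pm1\}^n$ be a satisfying assignment, and let $h\xi$ be the coordinatewise product. Call $h$ *flat* if $x_b=a_0M(h\xi)_b$ lies in $[-1,1]^q$ for every $b$. For flat $h$, this $x$ gives $y=\xi$. With $u=0$ and $z=h\xi$, (10) and (11) give $Y\ge\gamma^3a_0$ for every kernel.

**Decoding.** For flat $h$, an $\varepsilon$-optimal policy therefore has $Y\ge\gamma^3a_0(1-\eta_1/20)$ for every kernel. By (11), every test has $\Sigma\ge-1-\eta_1$. In particular $|y_{b,k}|\le1+\eta_1$. By (10), the average of $|y_{b,k}|$ is at least $1-\eta_1$. So at most $4\eta_1n$ variables have $|y_{b,k}|\le1/2$.

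A clause violated by $\operatorname{sign}(y)$ must contain such a variable, since otherwise $\Sigma<-3/2$. Hence $\operatorname{sign}(y)$ violates at most $4K_0\eta_1n=\eta_0n$ clauses. Given a list of vectors $h$ that contains a flat one whenever the formula is satisfiable, we can therefore solve the distinguishing problem by decoding each instance.

**Dependence on $C$.** Take $q=1$, $M=(1)$, $\Lambda=2$ and $h=\mathbf 1$, which is flat. Then $\varepsilon$ is constant and $C=3n+2$. Running time $I^{O(C^{1-\theta})}$ would contradict ETH.

**Dependence on $\varepsilon$.** Take $q=n$, so $C=5$. Let $r=\lceil2/\theta\rceil$ and $\Lambda=\lceil\sqrt{2r}\,n^{1/(2r)}\rceil$. Let $h$ range over a $2r$-wise independent family of $n^{O(r)}$ sign vectors, which can be constructed in polynomial time (Alon, Babai and Itai, 1986). The moment bound for Rademacher sums gives
$$\mathbb E\sum_i\big(M(h\xi)\big)_i^{2r}\le n(2rn)^r\le(\Lambda\sqrt n)^{2r},$$
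so some $h$ is flat. Now $\varepsilon^{-2}=O(n^{1+\theta/2})$, and hence $\varepsilon^{-2+\theta}=O(n^{1-\theta^2/4})$. Running time $I^{O(\varepsilon^{-2+\theta})}$ would again contradict ETH. ∎

## E Missing Proofs

Write $d=d_P^{\pi^\star}$ and $\omega(s,a)=d(s)\pi^\star(s,a)$. Then $\omega$ is a probability distribution.

### E.1 Proof of Lemma 1

Concavity of the logarithm gives $\ln(1-t+tR)\ge t\ln R$ for $t\in[0,1]$. Therefore
$$\Phi(\pi)-\Phi(\pi^\rho)=\sum_s\bar w(s)\sum_a\pi^\star(s,a)\ln\frac{\pi^\rho(s,a)}{\pi(s,a)}\ge\sum_s\rho(s)g(s).\qquad∎$$

### E.2 Proof of Lemma 2

Let $\phi(x)=\ln(1-\lambda x)$ on $[0,1]$. It is concave. Since $\lambda\le1/4$,
$$-2\lambda\le-\lambda x-\lambda^2\le\phi(x)\le-\lambda x\le0.\tag{12}$$
Abbreviate $Q=Q^\pi_{c,P}$ and $V=V^\pi_{c,P}$. Then $\ln R(s,a)=\phi(Q(s,a)/H)-\phi(V(s)/H)$, so $\|g\|_\infty\le2\lambda$.

The Bellman equation writes $Q(s,a)/H$ as the convex combination $(1-\gamma)c(s,a)+\gamma\langle P(\cdot\mid s,a),V/H\rangle$. By Jensen's inequality,
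$$\phi(Q(s,a)/H)\ge(1-\gamma)\phi(c(s,a))+\gamma\langle P(\cdot\mid s,a),\phi(V/H)\rangle.$$
Average this over $\omega$. By (1), the last term becomes $\langle d-(1-\gamma)\mu,\phi(V/H)\rangle$. Subtracting $\langle d,\phi(V/H)\rangle$ and then using (12) gives
$$\langle d,g\rangle\ge\frac1H\Big(\langle\omega,\phi(c)\rangle-\langle\mu,\phi(V/H)\rangle\Big)\ge\frac1H\Big(\lambda\,\frac{J_{c,P}(\pi)-J_{c,P}(\pi^\star)}H-\lambda^2\Big).$$
If the difference of returns is at least $\varepsilon/2=2\lambda H$, the right side is at least $\lambda^2/H=\kappa$. ∎

### E.3 Proof of Lemma 3

Suppose first that $L=S$ and $\langle\zeta,g\rangle\ge\kappa/4$. Since $\zeta/S\le\bar w$, Lemma 1 shows that the reset move decreases $\Phi$ by at least $\kappa/(4S)$. Its probability is $1-1/S\ge4^{-1/S}\ge\beta^{1/S}$. So the claim holds with $j=1$.

In every other case, $r_{s,a}\langle\zeta,g\rangle\le\kappa/4$ for all $(s,a)$. Indeed, $r\equiv0$ when $L=1$, and $r_{s,a}\in[0,1]$ always. By (1) and (2),
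$$d=\sum_{s,a}\omega(s,a)\big(\rho_{s,a}+\gamma r_{s,a}\zeta+\gamma e_{s,a}\big).\tag{13}$$
Lemma 2 gives $\langle d,g\rangle\ge\kappa$ and $\langle e_{s,a},g\rangle\le2\lambda\delta=\kappa/8$. Hence
$$\sum_{s,a}\omega(s,a)\langle\rho_{s,a},g\rangle\ge\kappa/2.$$

Let $\mathcal G=\{(s,a):\langle\rho_{s,a},g\rangle\ge\kappa/4\}$. Since $\|\rho_{s,a}\|_1\le1$, each inner product is at most $2\lambda$. Thus $\kappa/2\le\kappa/4+2\lambda\,\omega(\mathcal G)$, which gives $\omega(\mathcal G)\ge\kappa/(8\lambda)=2\delta$.

Let $X$ be the set of states that occur in $\mathcal G$. By (13) and $\rho_{s,a}\le\bar w$,
$$2\delta\le d(X)\le\bar w(X)+\zeta(X)+\delta.$$
Step 3 therefore makes a row move with $(s,a)\in\mathcal G$ with probability at least
$$\frac1L\cdot\frac{\delta}{C+3}\cdot\frac1A=\beta.$$
By Lemma 1, such a move decreases $\Phi$ by at least $\kappa/4$. So the claim holds with $j=L$. ∎

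### E.4 Proof of Theorem 3

Call an iteration *successful* if it records a policy with score at most $J^\star+\varepsilon/2$.

**One success suffices.** By Assumption 1, every recorded policy has $J_{c_n,\mathcal U}\le b_n+\varepsilon$ for all $n\ge1$. Its objective exceeds its score by at most $\varepsilon/2$. So if any iteration is successful, the output is $\varepsilon$-optimal.

**An unsuccessful iteration satisfies the hypothesis of Lemma 3.** If it selects $n\ge1$, then
$$J_{c_n,P_n}(\pi)>b_n+\varepsilon/2\ge J_{c_n,P_n}(\pi^\star)+\varepsilon/2.$$
If it selects $n=0$, the same holds with $J^\star$ in place of $b_n$.

**Each run succeeds with probability at least $\beta^T$.** We prove the following by strong induction on the integer $k\ge0$.

> Suppose iteration $t\le LT-k$ starts with $\Phi(\pi)\le k\kappa/(4L)$. Then, conditionally on the past, this or a later iteration of the run is successful with probability at least $\beta^{k/L}$.

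Condition also on Steps 1 and 2 of iteration $t$. If the iteration is successful, there is nothing to prove. Otherwise Lemma 3 gives $j\ge1$ such that, with probability at least $\beta^{j/L}$, the next policy has $\Phi\le(k-j)\kappa/(4L)$. Since $\Phi\ge0$, this forces $j\le k$. In particular, this case cannot occur when $k=0$. Also $t+1\le LT-(k-j)$, so the induction hypothesis applies. It gives success probability at least $\beta^{j/L}\beta^{(k-j)/L}=\beta^{k/L}$.

The uniform policy has $\Phi\le(C+2)\ln A\le T\kappa/4$. Taking $t=0$ and $k=LT$ gives success probability at least $\beta^T$, whatever happened in earlier runs. All $K$ runs therefore fail with probability at most $(1-\beta^T)^K\le\eta$.

Finally, each iteration makes $N+1$ evaluations, and $1/\beta=64(C+3)ALH^2/\varepsilon$. This gives the stated count. ∎
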